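\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ett}{\mathbf 1}
\newcommand{\vecv}{\mathbf v}
\newcommand{\mcC}{\mathcal C}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcI}{\mathcal I}
\newcommand{\mcN}{\mathcal N}
\newcommand{\mcS}{\mathcal S}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Limits of the $L^p$-Lipschitz Condition for Impulsively Controlled Stochastic Functional Differential Equations}
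\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the solution of a scalar stochastic functional differential equation (SFDE) depends on the times at which impulses are applied. The noise is a L\'evy process with bounded jumps. The coefficients are bounded and Lipschitz, both in the supremum norm and in $L^p$. We construct an equation for which this dependence fails to have right limits whenever the noise has jumps, and is unbounded on every subinterval of $[0,1)$ when the jumps have infinite variation. For stable-like jumps of index $\alpha\in(1,2)$ we find the exact worst-case growth of the maximum over a dyadic grid of $N$ intervention times. It is $(\log^* N)^{1-1/\alpha}$ for one intervention and $1<p<\infty$, and $(\log\log N)^{1-1/\alpha}$ for any larger fixed number of interventions and $1\leq p<\infty$. As an application we show that, with jumps of infinite variation, an arbitrarily short look-ahead can destroy the existence of optimal controls.
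\end{abstract}

\section{Introduction}
An impulse control $u=(\tau_1,\tau_2,\ldots;\beta_1,\beta_2,\ldots)$ displaces the state of a system at the times $\tau_j$ by applying the impulses $\beta_j$. It is chosen to maximize a reward such as
\begin{equation}\label{ekv:J}
J(u)=\E\bigg[\int_0^\infty e^{-t}\phi(t,X^u_t)dt-\sum_{j}e^{-\tau_j}\ell(\tau_j,X^{u,j-1}_{\tau_j},\beta_j)\bigg],
\end{equation}
where $X^{u,j}$ is the state under the first $j$ interventions. When the dynamics has memory, the value processes are indexed by past interventions. This leads one to study the \emph{impulse flow}, the random map that sends a deterministic control $\vecv=(t_1,\ldots,t_k;b_1,\ldots,b_k)$ to the trajectory $X^\vecv$.

Moving an intervention slightly changes the path by a large amount in the supremum norm, but by a small amount in $L^p$. It is therefore natural to supplement the usual Lipschitz condition by one in $L^p$. For SFDEs driven by a Brownian motion this gives continuity of the flow through Kolmogorov's criterion \cite{JP,PRobust}. For equations with jumps but no memory, Bondi and Priola \cite{BP} obtain a flow that is c\`adl\`ag in the initial time.

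Jumps and memory are combined by Perninge \cite{P}, who imposes on the jump coefficient the condition
\begin{equation}\label{ekv:Lp}
\int_0^t|\gamma(s,y,z)-\gamma(s,y',z)|^pds\leq\bar\gamma(z)^p\int_{-\infty}^t|y_s-y'_s|^pds
\end{equation}
for a large $p$. Lemma 5.5 of \cite{P} asserts that the flow then has limits and is right-continuous in the intervention time. The existence of optimal controls for \eqref{ekv:J} is derived from that lemma.

Irregular behavior is known in two neighboring settings. A delay equation can depend discontinuously on its initial path \cite{Mohammed}, which is an infinite-dimensional parameter. A stochastic convolution with a continuous kernel can be unbounded, both for Brownian motion \cite{BPZ} and for symmetric L\'evy noise of infinite variation \cite{KMR}. The latter result is the closest to our example. Our integrands are much more constrained, since they must be the values of a single functional that is Lipschitz on the whole path space in two norms. With Brownian noise these constraints would force continuity.

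In this article we determine what \eqref{ekv:Lp} does imply for the size of the flow. We work with scalar equations that have bounded coefficients and bounded jumps, and obtain two main results.

The first is an example. It satisfies \eqref{ekv:Lp} for all $p>1$ simultaneously, and yet, with positive probability, its flow has no right limit at a given intervention time. This happens for every non-zero L\'evy measure, even for a standard Poisson process. A variant with two interventions covers $p=1$ as well. Hence Lemma 5.5 of \cite{P} is false, and no change of exponent repairs it. For jumps of infinite variation the flow is not even locally bounded.

The second result measures the failure exactly. Let $X^*_{k,l}$ be the largest magnitude that the state reaches on a fixed time interval under $k$ interventions at multiples of $2^{-l}$, chosen with hindsight. For $l\geq2$ put\footnote{$\log^*l$ is the number of times that $\log_2$ must be applied to $l$ to obtain a number $\leq1$.}
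\begin{equation}\label{ekv:n}
n_{k,p}(l):=\begin{cases}
1,&k=1,\ p=1,\\
\log^*l,&k=1,\ 1<p<\infty,\\
\log_2l,&k\geq2,\ 1\leq p<\infty,\\
l,&p=\infty,
\end{cases}
\end{equation}
where $p=\infty$ means that \eqref{ekv:Lp} is dropped. Suppose that the L\'evy measure satisfies $\mu(|z|>\eps)\asymp\eps^{-\alpha}$ as $\eps\to0$, with $1<\alpha<2$. We prove that, almost surely,
\[
X^*_{k,l}=O\big(n_{k,p}(l)^{1-1/\alpha}\big)
\]
for every equation in the class, and that this order is attained in each of the four cases. For one intervention and $1<p<\infty$, condition \eqref{ekv:Lp} thus replaces $l$ by $\log^*l$, and by nothing smaller.

The upper bound permits a Brownian part and path dependence in all coefficients. It is therefore outside the theory of suprema of infinitely divisible processes \cite{BM}, where the integrands are deterministic. The same proof shows that $X^*_{k,l}$ stays bounded whenever the jumps have finite variation.

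Our examples do not contradict the existence of optimal controls for a non-anticipating operator. They show that the flow lemma cannot be used to prove it, and that it does not extend to an operator with any positive look-ahead.

Section~\ref{sec:prel} fixes the setting and collects some standard inequalities. The examples and lower bounds are in Section~\ref{sec:lower}, and the upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:appl} gives the consequences for the control problem.

\section{Preliminaries}\label{sec:prel}
Let $B$ be a real Brownian motion and $P$ an independent Poisson random measure with intensity $\varrho(ds,dz)=ds\,\mu(dz)$. We assume that $\mu$ is carried by $\{0<|z|\leq1\}$ and that $\int z^2\mu(dz)<\infty$. We put $\tilde P:=P-\varrho$ and let $(\mcG_t)$ be the augmented filtration of $B$ and $P$. The following notation is used.
\begin{itemize}
\item $T\geq3$ is a fixed integer. The supremum norm and the $L^p$-norm on $[0,T]$ are $\|\cdot\|$ and $\|\cdot\|_p$.
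\item $\Pi_l:=\{0,2^{-l},2\cdot2^{-l},\ldots\}$. The Lebesgue measure of a set $A$ is $|A|$.
\item $\varsigma\cdot B$ and $f*\tilde P$ are stochastic integrals, viewed as processes on $[0,T]$.
\item $c$ and $C$ are positive constants, and $\xi$ is an a.s.\ finite random variable. All three may vary between occurrences.
\end{itemize}

\subsection{Problem formulation}
The state starts from a bounded c\`adl\`ag path $x$ on $(-\infty,0]$. Between interventions it follows
\begin{equation}\label{ekv:SFDE}
dX_t=a(t,X)dt+\sigma(t,X)dB_t+\int\gamma(t,X,z)\tilde P(dt,dz).
\end{equation}
An intervention $(t,b)$, with $b$ in a compact subset $U$ of a Euclidean space, resets the current value to $\Gamma(t,X,b)$. Here $X$ is the path produced by the preceding interventions. The coefficients are Borel maps, and they depend on a path $y$ only through $(y_s)_{s\leq t}$, or $(y_s)_{s<t}$ in the case of $\gamma$.

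\begin{ass}[$\mathbf A_p$, where $1\leq p\leq\infty$]\label{ass}
There is a constant $K$ such that the following holds for all bounded c\`adl\`ag paths $y,y'$ and all values of the other arguments.
\begin{enumerate}[i)]
\item $|\Gamma(t,y,b)|\leq K\vee|y_t|$, and $|\Gamma(t,y,b)-\Gamma(t',y',b')|$ is at most
\[
K\Big(\int_{-\infty}^{t\wedge t'}|y_s-y'_s|ds+|y_t-y'_{t'}|+(|t-t'|+|b-b'|)\big(\sup_{s\leq t}|y_s|+\sup_{s\leq t'}|y'_s|\big)\Big).
\]
\item $a$ and $\sigma$ are continuous in $t$, bounded by $K$ and $K$-Lipschitz in the supremum norm. Moreover,
\begin{align*}
\int_0^t|a(s,y)-a(s,y')|ds&\leq K\int_{-\infty}^t|y_s-y'_s|ds,\\
\int_0^t|\sigma(s,y)-\sigma(s,y')|^2ds&\leq K\int_{-\infty}^t|y_s-y'_s|^2ds.
\end{align*}
\item $|\gamma(t,y,z)|\leq K|z|$ and $|\gamma(t,y,z)-\gamma(t,y',z)|\leq K|z|\sup_{s<t}|y_s-y'_s|$.
\item If $p<\infty$, then \eqref{ekv:Lp} holds with $\bar\gamma(z)=K|z|$.
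\end{enumerate}
\end{ass}

These are the conditions on the dynamics in \cite[Assumption 5.1]{P}, with linear growth strengthened to boundedness. The exponent used there is an even integer $p\geq6$ determined by the dimension of the impulses.

Fix a non-empty countable set $U_0\subset U$ and define
\[
X^*_{k,l}:=\sup\big\{\|X^\vecv\|:\ \vecv\text{ has at most $k$ interventions, all in }(\Pi_l\cap[0,T])\times U_0\big\}.
\]
Only countably many controls are involved, so the choice of versions of the solutions plays no role.\\

\noindent\textbf{Problem 1.} Find the largest possible order of growth of $X^*_{k,l}$, as $l\to\infty$, under $\mathbf A_p$.

\subsection{Some standard inequalities}
\begin{lem}\label{lem:exp}
Let $E\subset[0,T]\times\R$ be a Borel set with $\varrho(E)\leq\lambda<\infty$, and let $h>0$.
\begin{enumerate}[a)]
\item If $f$ is predictable and $|f|\leq\ett_E$, then $\Prob[\|f*\tilde P\|>2\sqrt{\lambda h}+2h]\leq2e^{-h}$.
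\item If $F\subset E$ is a predictable random set with $\varrho(F)\leq v\leq1$, then $\Prob[P(F)\geq N]\leq ev^N$.
\item If $\varsigma$ is bounded and progressive and $u>0$, then $\Prob[\|\varsigma\cdot B\|>u\sqrt{2h},\ \|\varsigma\|_2\leq u]\leq2e^{-h}$.
\end{enumerate}
\end{lem}
\begin{proof}
The process $\exp(uf*\tilde P-(e^{uf}-1-uf)*\varrho)$ is a supermartingale. For a), take $u=\pm(1\wedge\sqrt{h/\lambda})$, use $e^r-1-r\leq r^2$ for $|r|\leq1$, and apply the maximal inequality. For b), take $f=\ett_F$ and $e^u=1/v$, which gives $\E[v^{-P(F)}]\leq e$. Part c) is the usual exponential inequality for continuous martingales.
\end{proof}

We also need Hardy's inequality \cite[Theorem 327]{HLP}: for $1<p<\infty$ and $\varphi\geq0$,
\begin{equation}\label{ekv:Hardy}
\int_0^\infty\Big(\frac1u\int_0^u\varphi(s)ds\Big)^pdu\leq\Big(\frac p{p-1}\Big)^p\int_0^\infty\varphi(s)^pds.
\end{equation}

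\section{The examples and the lower bounds}\label{sec:lower}
In the examples the interventions take place before time $2$, and the noise acts only during $W:=(2,3]$. The jump coefficient reads the intervention times from the path and switches on during at most half of $W$. We arrange that any finite set of jump times can be caught in the active part by an arbitrarily small change of the intervention times. That the behavior of an integrand at the individual jump times governs path regularity is a classical idea; see \cite{Rosinski,KMR}.

\subsection{Construction of the coefficients}
We take $x\equiv0$, $a=\sigma=0$, $U=\{1\}$ and
\begin{equation}\label{ekv:ex}
\Gamma(t,y,1):=y_t\vee((y_t+1)\wedge2),\qquad\gamma(s,y,z):=|z|g(s,y).
\end{equation}
The function $g$ will take values in $[0,1]$, vanish for $s\notin W$ and depend only on $y|_{[0,2]}$. Conditions i) and ii) of Assumption~\ref{ass} clearly hold.

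Let $\Lambda:=[0,1)$ if $k=1$, and $\Lambda:=[0,1)\times[1,2)$ if $k=2$. Put $\Lambda_j:=\Lambda\cap\Pi_j^k$. A \emph{cell of level $j$} is a set $\vartheta+[0,2^{-j})^k$ with $\vartheta\in\Lambda_j$. Intervening at the times $\theta\in\Lambda$ produces a path $X^\theta$ that equals $H^\theta:=\sum_{i\leq k}\ett_{[\theta_i,\infty)}$ on $[0,2]$. Consequently,
\begin{equation}\label{ekv:explicit}
X^\theta_3=k+\int_W\int|z|f^\theta(s)\tilde P(ds,dz),\qquad f^\theta(s):=g(s,H^\theta).
\end{equation}

To read $\theta$ at resolution $2^{-j}$ we use the seminorm
\[
\|y\|_{(j)}:=\sup\Big\{2^j\int_A|y_s|ds:\ A\subset[0,2],\ |A|=2^{-j}\Big\}.
\]
It satisfies
\begin{equation}\label{ekv:norm}
\|y\|_{(j)}\leq\sup_{[0,2]}|y|,\qquad\|y\|_{(j)}^p\leq2^j\int_0^2|y_s|^pds,\qquad\|H^\theta-H^{\theta'}\|_{(j)}=1\wedge\Big(2^j\sum_i|\theta_i-\theta'_i|\Big).
\end{equation}
To each $j\geq2$ and $\vartheta\in\Lambda_j$ we assign an interval $W_{j,\vartheta}\subset W$ of length $\delta_j\leq2^{-j}$, as follows.
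\begin{itemize}
\item If $k=1$, write $j=2^m+i$ with $m\geq1$ and $0\leq i<2^m$, and set
\[
W_{j,\vartheta}:=2+\big((\vartheta+i2^{-m})\bmod1\big)+(0,2^{-j}].
\]
Thus $\delta_j=2^{-j}$.
\item If $k=2$, the intervals are empty unless $j=4m$ with $m\geq1$. Each cell of level $m$ contains $2^{6m}$ points of $\Lambda_{4m}$. We match these bijectively with the intervals of a partition of $W$ into $2^{6m}$ equal parts. Thus $\sum_j2^j\delta_j<\infty$.
\end{itemize}
With $\chi(u):=1\wedge(2-4u)^+$ we define
\begin{equation}\label{ekv:g}
g:=\sup_{j\geq2}g_j,\qquad g_j(s,y):=\max_{\vartheta\in\Lambda_j}\ett_{W_{j,\vartheta}}(s)\,\chi\big(\|y-H^\vartheta\|_{(j)}\big).
\end{equation}

\begin{lem}\label{lem:Lip}
The coefficients given by \eqref{ekv:ex} and \eqref{ekv:g} satisfy $\mathbf A_p$ for every $p\in(1,\infty]$ if $k=1$, and for every $p\in[1,\infty]$ if $k=2$. Moreover, $g(\cdot,0)=0$, and $|\{s:g(s,y)>0\}|\leq1/2$ for every $y$.
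\end{lem}
\begin{proof}
Distinct points of $\Lambda_j$ give paths at distance $1$ in $\|\cdot\|_{(j)}$, and $\chi$ vanishes on $[1/2,\infty)$. For a given $y$, at most one $\vartheta$ therefore contributes to $g_j(\cdot,y)$. Hence $g_j(\cdot,y)$ vanishes outside a set of measure $\delta_j$, and $\sum_{j\geq2}\delta_j\leq1/2$. Also $g(\cdot,0)=0$, since $\|H^\vartheta\|_{(j)}\geq1$.

We have $|g_j(s,y)-g_j(s,y')|\leq4\|y-y'\|_{(j)}$. This gives condition iii) and
\[
\int_W|g(s,y)-g(s,y')|^pds\leq2\cdot4^p\sum_j\delta_j\|y-y'\|_{(j)}^p.
\]
For $k=2$, condition iv) follows from \eqref{ekv:norm} and $\sum_j2^j\delta_j<\infty$.

For $k=1$, let $\varphi$ be the decreasing rearrangement of $|y-y'|\ett_{[0,2]}$, and put $\bar\varphi(u):=u^{-1}\int_0^u\varphi$. Then $\bar\varphi$ is non-increasing and $\|y-y'\|_{(j)}=\bar\varphi(2^{-j})$. Thus $\sum_j2^{-j}\|y-y'\|^p_{(j)}\leq2\int_0^\infty\bar\varphi^p$, and condition iv) follows from \eqref{ekv:Hardy}.
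\end{proof}

\begin{lem}\label{lem:catch}
Let $\psi(m):=2^{m+1}+2$ if $k=1$, and $\psi(m):=4m+3$ if $k=2$. Let $Q$ be a cell of level $m\geq1$ and let $s_1,\ldots,s_N\in W$. Then there is a $\theta\in Q\cap\Lambda_{\psi^N(m)}$ with $f^\theta(s_1)=\cdots=f^\theta(s_N)=1$. Here $\psi^N$ is the $N$th iterate of $\psi$.
\end{lem}
\begin{proof}
By induction it suffices to find, for each $s\in W$, a cell $Q'\subset Q$ of level at most $\psi(m)$ such that $f^\theta(s)=1$ for all $\theta\in Q'$.

The intervals $W_{j,\vartheta}$ with $m\leq j\leq\psi(m)-3$ and $\vartheta\in Q\cap\Lambda_j$ cover $W$. For $k=2$, those with $j=4m$ already do. For $k=1$ and $j=2^m+i$, their union is an interval of length $2^{-m}$. As $i$ runs from $0$ to $2^m-1$, this interval runs through a partition of $W$.

Choose such $j$ and $\vartheta$ with $s\in W_{j,\vartheta}$, and set $Q':=\vartheta+[0,2^{-j-3})^k$. For $\theta\in Q'$ we have $\|H^\theta-H^\vartheta\|_{(j)}\leq1/4$, so $f^\theta(s)=1$.
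\end{proof}

\subsection{Failure of right limits}
\begin{thm}\label{thm:nolimit}
Let $k\in\{1,2\}$ and consider the equation given by \eqref{ekv:ex} and \eqref{ekv:g}. For every $\theta\in\Lambda$ there is a Borel set $E\subset W$ with $|E|\geq1/2$ such that, a.s.,
\[
\liminf_{\theta'\searrow\theta}X^{\theta'}_3\leq X^\theta_3\qquad\text{and}\qquad\limsup_{\theta'\searrow\theta}X^{\theta'}_3\geq X^\theta_3+\int_E\int|z|P(ds,dz).
\]
Here $\theta'$ runs through the dyadic points that exceed $\theta$ in every coordinate. In particular:
\begin{enumerate}[(i)]
\item If $\mu\neq0$, then with positive probability the right limit at $\theta$ does not exist.
\item If $\int|z|\mu(dz)=\infty$, then a.s.\ $\theta'\mapsto X_3^{\theta'}$ is unbounded above on the dyadic points of every cell.
\end{enumerate}
\end{thm}
\begin{proof}
Lemma~\ref{lem:Lip} with $p=2$ gives $\int_W|f^\theta-f^{\theta'}|^2ds\leq C|\theta-\theta'|$. Hence $\theta\mapsto X^\theta_3$ is continuous in $L^2(\Prob)$. Passing to an a.s.\ convergent subsequence gives the first inequality.

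Let $E:=\{s\in W:f^\theta(s)=0\}$. Fix $\eps>0$, and call an atom $(s,z)$ of $P$ \emph{large} if $s\in W$ and $|z|>\eps$. Take deterministic cells $Q_n$ that lie strictly above $\theta$ and shrink to it. Let $\theta^n$ be the first dyadic point of $Q_n$, in a fixed enumeration, for which $f^{\theta^n}$ equals $1$ at the times of all large atoms. It exists by Lemma~\ref{lem:catch}, and it is a measurable function of the large atoms. By \eqref{ekv:explicit},
\[
X^{\theta^n}_3-X^\theta_3=\sum_{(s,z)\text{ large}}|z|(1-f^\theta(s))-\int_{|z|>\eps}|z|\mu(dz)\int_W(f^{\theta^n}-f^\theta)ds+R_n,
\]
where $R_n$ is the contribution of $\{|z|\leq\eps\}$.

The middle term tends to $0$. The restriction of $P$ to $\{|z|\leq\eps\}$ is independent of $\theta^n$, so $\E[R_n^2]\leq C\E|\theta^n-\theta|\to0$. Along a subsequence, the left-hand side thus converges a.s.\ to a limit that is at least $\int_E\int_{|z|>\eps}|z|P(ds,dz)$. Letting $\eps\to0$ along a sequence gives the second inequality.

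Finally, $\int_E\int|z|P(ds,dz)$ is positive with positive probability if $\mu\neq0$, and is a.s.\ infinite if $\int|z|\mu(dz)=\infty$. This proves (i). Statement (ii) follows by letting $\theta$ range over the lower corners of the countably many cells.
\end{proof}

\begin{rem}
Part (i) contradicts \cite[Lemma 5.5]{P}. The proof there removes the jumps between two intervention times $t<t'$, and then bounds the $p$th moment of the difference of the solutions by $C|t'-t|^{p/2}$. However, the $p$th moment of a Poisson integral contains the $L^p$-norm of the integrand to the power $p$, and \eqref{ekv:Lp} bounds this term only by $C|t'-t|$. Because of the memory, the jumps responsible for it can occur long after $t'$.
\end{rem}

\subsection{Lower bounds on the growth}
From now on we write $\kappa:=1-1/\alpha$.

\begin{thm}\label{thm:lower}
Suppose that $c\eps^{-\alpha}\leq\mu(|z|>\eps)\leq C\eps^{-\alpha}$ for all small $\eps$, where $1<\alpha<2$. For each $k\geq1$ and $p\in[1,\infty]$ there are an equation satisfying $\mathbf A_p$, with $U=\{1\}$, and a constant $c_0>0$ such that
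\[
\liminf_{l\to\infty}\frac{X^*_{k,l}}{n_{k,p}(l)^{\kappa}}\geq c_0\qquad\text{a.s.}
\]
\end{thm}
\begin{proof}
The case $k=p=1$ is trivial. In the other cases we first choose $g$ with the following property.
\begin{quote}
$(*)$ For all large $l$ and every set of at most $c\,n_{k,p}(l)$ points of $W$, there is a $\theta\in\Lambda_l$ such that $f^\theta=1$ on this set and $\int_Wf^\theta ds\leq1/2$.
\end{quote}

\noindent\textbf{Step 1.} If $k=1$ and $1<p<\infty$, take \eqref{ekv:g} with one intervention. Since $\log^*\psi(m)\leq\log^*m+3$, we have $\psi^N(1)<l$ whenever $3N<\log^*l$. If $k\geq2$ and $p<\infty$, take \eqref{ekv:g} with two interventions, for which $\psi^N(1)\leq7^N$. In both cases $(*)$ follows from Lemmas~\ref{lem:Lip} and~\ref{lem:catch}.

If $p=\infty$, use one intervention. For each $N\geq1$, divide $W$ into $2N$ equal intervals. Assign sets $W_\vartheta$ to the $2^{2N}$ points $\vartheta\in\Lambda_{2N+1}\setminus\Lambda_{2N}$ so that they run through all unions of $N$ of these intervals. Put
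\[
g(s,y):=\sup_\vartheta\ett_{W_\vartheta}(s)\,\chi\big(\sup\nolimits_{[0,2]}|y-H^\vartheta|\big).
\]
Then $\mathbf A_\infty$ holds. The paths $H^\vartheta$ are at mutual distance $1$ in the supremum norm, so $f^\vartheta=\ett_{W_\vartheta}$. This gives $(*)$.

\medskip\noindent\textbf{Step 2.} Let $v_i:=\int_{|z|>2^{-i}}|z|\mu(dz)$, so that $v_i\geq c2^{(\alpha-1)i}$ for large $i$. Consider the atoms of $P$ in $W\times\{|z|>2^{-i}\}$. Enumerate the dyadic points by increasing level, and let $\theta^i$ be the first one such that $f^{\theta^i}=1$ at the times of these atoms and $\int_Wf^{\theta^i}ds\leq1/2$.

Write the sum of $|z|$ over these atoms as $v_i+R_i'$, and let $R_i$ be the contribution of $\{|z|\leq2^{-i}\}$ to $X_3^{\theta^i}$. Then
\[
X_3^{\theta^i}\geq v_i/2+R_i'+R_i.
\]
Both $R_i'$ and $R_i$ have second moment at most $\int z^2\mu(dz)$, the latter by independence. Chebyshev's inequality and the Borel--Cantelli lemma show that, a.s.\ for all large $i$, we have $X_3^{\theta^i}\geq v_i/4$ and the number of atoms considered is at most $C2^{\alpha i}$.

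Given a large $l$, take the largest $i$ with $C2^{\alpha i}\leq c\,n_{k,p}(l)$. By $(*)$ we have $\theta^i\in\Lambda_l$. Therefore $X^*_{k,l}\geq v_i/4\geq c_0n_{k,p}(l)^\kappa$.
\end{proof}

\section{The upper bounds}\label{sec:upper}
We now show that no equation in the class grows faster than the examples.

\begin{thm}\label{thm:upper}
Let $k\geq1$ and $p\in[1,\infty]$, and assume $\mathbf A_p$.
\begin{enumerate}[(i)]
\item If $\mu(|z|>\eps)\leq C\eps^{-\alpha}$ for all $\eps>0$, where $1<\alpha<2$, then $\sup_{l\geq2}X^*_{k,l}/n_{k,p}(l)^\kappa<\infty$ a.s.
\item If $\int|z|\mu(dz)<\infty$, then $\sup_lX^*_{k,l}<\infty$ a.s.
\end{enumerate}
\end{thm}

We first bound a given family of integrands when the intensity is finite. This is done by chaining with truncation, in the manner of bracketing arguments \cite{Ossiander}. We then apply the bound simultaneously to a countable collection of paths that approximate the solutions. The strategy of proving a uniform estimate over a class of paths and then inserting the solution is familiar from Davie \cite{Davie}.

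In this section $n(l):=n_{k,p}(l)$, $\Theta_l:=(\Pi_l\cap[0,T])^k$ and $\Theta_\infty:=\bigcup_l\Theta_l$, equipped with the maximum norm. The map $\pi_j$ rounds each coordinate down to $\Pi_j$, and $\pi_\infty$ is the identity.

\subsection{A maximal inequality}
\begin{lem}\label{lem:max}
Let $E\subset[0,T]\times\R$ be a Borel set with $\varrho(E)\leq\lambda$. Let $(f^\theta)_{\theta\in\Theta_\infty}$ be predictable with $|f^\theta|\leq\ett_E$. If $p<\infty$, assume that
\[
\int|f^\theta-f^{\theta'}|^pd\varrho\leq D|\theta-\theta'|\qquad\text{for all }\theta,\theta'.
\]
Let $h\geq1\vee\ln\lambda\vee\ln D$. Then, with probability at least $1-Ce^{-h}$,
\[
\|f^\theta*\tilde P\|\leq C\big(\sqrt{\lambda(h+n(l))}+h+n(l)\big)\qquad\text{for all }l\geq2\text{ and }\theta\in\Theta_l.
\]
The constant $C$ depends only on $k$, $p$ and $T$.
\end{lem}
\begin{proof}
If $p=\infty$, apply Lemma~\ref{lem:exp}.a) with $h+Cl$ in place of $h$ to each $\theta\in\Theta_l$, and add the probabilities.

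Let $p<\infty$ and define
\[
j^+:=2j\quad(k\geq2),\qquad j^+:=\lfloor2^{j/(4p)}\rfloor\quad(k=1<p),\qquad j^+:=\infty\quad(k=p=1).
\]
Choose $C_0\geq6p$ so large that for all $j\geq C_0$ we have $j^+\geq2j$ and, in the middle case, $(j^+)^+\geq2^j$. Put $j_0:=\lceil C_0h\rceil$ and $j_{i+1}:=j_i^+$. For $\theta\in\Theta_l$,
\begin{equation}\label{ekv:tele}
f^\theta=f^{\pi_{j_0}\theta}+\sum_{i:\,j_i<l}\big(f^{\pi_{j_{i+1}}\theta}-f^{\pi_{j_i}\theta}\big),
\end{equation}
and the sum has at most $Cn(l)$ terms.

The set $\Theta_{j_0}$ has at most $e^{Ch}$ elements. By Lemma~\ref{lem:exp}.a), with probability at least $1-2e^{-h}$ the first term of \eqref{ekv:tele} contributes at most $C(\sqrt{\lambda h}+h)$ for every $\theta$. It remains to show that each term of the sum contributes at most $C$.

\medskip\noindent\textbf{Step 1.} Let $j\geq j_0$, so that $D\leq e^h\leq2^{j/(4p)}$. We construct at most $C4^{kj}$ predictable functions $F$, with $0\leq F\leq2\ett_E$ and $\int F^pd\varrho\leq2^{-j/2}$, such that each $|f^{\pi_{j^+}\theta}-f^{\pi_j\theta}|$ is dominated by one of them.

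For $k\geq2$ we take these absolute differences themselves, for which $\int F^pd\varrho\leq D2^{-j}$. For $k=1$ we take, for each $\vartheta\in\Theta_j$,
\[
F:=\sup\{|f^\theta-f^\vartheta|:\ \theta\in\Theta_{j^+},\ \pi_j\theta=\vartheta\}.
\]
If $p>1$, then $F\leq\sum_{i=j+1}^{j^+}\max|f^\theta-f^{\pi_{i-1}\theta}|$. The $i$th maximum runs over the at most $2^{i-j}$ points $\theta\in\Theta_i$ with $\pi_j\theta=\vartheta$, so its $p$th power has integral at most $D2^{-j}$. Minkowski's inequality gives $\int F^pd\varrho\leq(j^+)^pD2^{-j}\leq2^{-j/2}$.

If $p=1$, the supremum restricted to $\Theta_i$ is at most the sum of the absolute differences between neighboring grid points, and this sum has integral at most $D2^{-j}$. Monotone convergence gives the same bound for $F$.

\medskip\noindent\textbf{Step 2.} Let $u_j:=2^{-j/(4p)}\leq e^{-h}$. Then $\varrho(F>u_j)\leq2^{-j/4}$. By Lemma~\ref{lem:exp}.b), the probability that $P(F>u_j)\geq8k+4$ for some $j\geq j_0$ and one of the associated functions $F$ is at most
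\[
C\sum_{j\geq j_0}4^{kj}2^{-(2k+1)j}\leq Ce^{-h}.
\]
By Lemma~\ref{lem:exp}.a) we also have $P(E)\leq5e^h$, except with probability $2e^{-h}$. Outside these events,
\[
\int F\,d(P+\varrho)\leq2(8k+4)+2+u_j(P(E)+\lambda)\leq C
\]
for all $j\geq j_0$ and all associated $F$. This is the required bound.
\end{proof}

\subsection{Approximating the solutions}
We now assume $\mu(|z|>\eps)\leq C\eps^{-\alpha}$. In case (ii) of Theorem~\ref{thm:upper} this holds with $\alpha=3/2$, and in that case we redefine $n(l):=1$. It is enough to treat controls with exactly $k$ interventions.

For an adapted c\`adl\`ag process $Y$ with initial path $x$, define
\[
Z(Y):=\int_0^\cdot a(s,Y)ds+\gamma(\cdot,Y,\cdot)*\tilde P+\sigma(\cdot,Y)\cdot B.
\]
For a control $\vecv$ with times $\theta$ and a c\`adl\`ag path $Z$, let
\[
\Psi^\vecv(Z):=x(0)+Z+\sum_{j\leq k}w_j\ett_{[\theta_j,\infty)}.
\]
The displacements are given successively by $w_j:=\Gamma(\theta_j,y,b_j)-y_{\theta_j}$, where $y$ is the same expression with the sum stopped at $j-1$. Assumption~\ref{ass}.i) shows that $\Psi^\vecv$ is non-anticipating and Lipschitz in the supremum norm on each $[0,t]$, and that
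\begin{equation}\label{ekv:Psi}
\|\Psi^\vecv(Z)\|+\sum_j|w_j|\leq C(1+\|Z\|),
\end{equation}
uniformly in $\vecv$.

The solution $X^\vecv$ is the fixed point of $Y\mapsto\Psi^\vecv(Z(Y))$. By the usual $L^2$-estimate, the Picard iterates started from the constant $x(0)$ converge to $X^\vecv$ uniformly on $[0,T]$, a.s. We consider countably many controls, and hence countably many iterates. Our aim is to find a set of paths that the iteration cannot leave.

Fix $\nu\in(\alpha/2,1)$, then $\eta\in(0,1)$ with $(1-\eta)\nu>\alpha/2$, and then an integer $d\geq4/\eta$. For $r\geq1$ put
\[
h_r:=r2^{\alpha r},\qquad G_r:=2^{-r}\mathbb Z\cap[-2^r,2^r].
\]
An \emph{$r$-jump} is a time in $(0,T]$ at which $P$ has an atom with $|z|>2^{-r}$. By the Borel--Cantelli lemma there are a constant $C_1\geq2T+2$ and an a.s.\ finite $m_0\geq1$ such that, for all $r\geq m_0$, there are at most $C_12^{\alpha r}$ $r$-jumps.

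\begin{defn}\label{def:nets}
Starting from $\mcN_0:=\{0\}$, we define the following finite sets for $r\geq1$.
\begin{itemize}
\item $\mcS_r$ is a set of adapted step processes. Each is specified by a set $L\subset\Pi_{dr}\cap[0,T]$, which contains $0$ and has at most $C_12^{\alpha r}$ elements, and by a list of $\lceil2C_12^{\alpha r}\rceil$ values in $G_r$. The process takes the next value on the list at each time that lies in $L$ or is an $r$-jump. It stays constant once the list is exhausted.
\item $\mcC_r$ consists of the families $Y=(Y^\theta)_{\theta\in\Theta_\infty}$ of the form
\[
Y^\theta=x(0)+S+\varsigma\cdot B+\sum_{j\leq k}w_j\ett_{[\theta_j,\infty)},\qquad S\in\mcS_r,\quad\varsigma\in\mcN_{r-1},\quad w\in G_r^k,
\]
with initial path $x$.
\item $\mcN_r:=\{0\}\cup\{\sigma(\cdot,Y^\theta):Y\in\mcC_r,\ \theta\in\Theta_{4r}\}$.
\item $\mcE_r$ consists of the functions $\sum_i\pm\ett_{I_i}$, where the $I_i$ are at most $\lceil2^{\alpha r}\rceil$ disjoint half-open intervals with endpoints in $\Pi_{dr}\cap[0,T]$.
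\end{itemize}
\end{defn}

Each of these sets has at most $e^{Ch_r}$ elements, because $\sum_{j\leq r}h_j\leq Ch_r$. We also have $\mcE_r\subset\mcE_{r+1}$, and for $Y\in\mcC_r$ and $1\leq q<\infty$,
\begin{equation}\label{ekv:shift}
\|Y^\theta-Y^{\theta'}\|_q\leq k2^r|\theta-\theta'|^{1/q}.
\end{equation}

\begin{defn}
Let $m\geq1$ and put $\eps_r:=2^{-\nu(r-m)}$. A path $y$ is \emph{$(m,\theta)$-regular} at $\omega$ if, for each $r\geq m$, there is a $Y_r\in\mcC_r$ with $\|y-Y_r^\theta(\omega)\|\leq\eps_r$.
\end{defn}

The choice of $Y_r$ may depend on all of $\omega$. This is harmless, since our estimates will hold for all members of the sets in Definition~\ref{def:nets} simultaneously.

\begin{prop}\label{prop:inv}
There is an a.s.\ finite random variable $\xi_*$ such that the following holds outside one null set. Let $l\geq2$ and $m\geq m_0$ satisfy
\begin{equation}\label{ekv:m}
\xi_*\big(n(l)^\kappa+\sqrt{h_m}\big)\leq2^{\nu m}.
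\end{equation}
Let $\hat X$ be a Picard iterate for a control $\vecv$ with times $\theta\in\Theta_l$ and impulses in $U_0$. If $\hat X$ is $(m,\theta)$-regular, then so is $\Psi^\vecv(Z(\hat X))$, and $\|\Psi^\vecv(Z(\hat X))\|\leq2^{\nu m}$.
\end{prop}
\begin{proof}
Write $Z(\hat X)=M+V$, where $V:=\sigma(\cdot,\hat X)\cdot B$. Let $(Y_r)_{r\geq m}$ be the approximations of $\hat X$, and put $n:=n(l)$. We control the oscillations of $M$ in Step 1 and those of $V$ in Step 2, and build the new approximations in Step 3. The variables $\xi$ do not depend on $l$, $m$, $\vecv$ or $\hat X$.

\medskip\noindent\textbf{Step 1.} For $q\geq0$, let $\mcI_q$ be the partition of $(0,T]$ generated by $\Pi_{\lceil\alpha q\rceil}$. We claim that
\begin{equation}\label{ekv:M}
|M_t-M_s|\leq\xi(q+1)2^{-q}(n+h_m)^\kappa
\end{equation}
whenever $(s,t]$ lies in some $I\in\mcI_q$ and contains no $q$-jump.

On such an interval, the drift and the compensator of $\{|z|>2^{-q}\}$ contribute at most $C2^{(\alpha-1)q}|I|\leq C2^{-q}$. The remaining part is the sum of the integrals over the layers $A_i:=\{2^{-i-1}<|z|\leq2^{-i}\}$, $i\geq q$. This series converges uniformly a.s., by Doob's inequality. We have $\varrho(I\times A_i)\leq C\lambda$, where $\lambda:=2^{\alpha(i-q)}\geq1$.

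For a given $i$ there are at most $C2^{\alpha i}$ pairs $(q,I)$ with $q\leq i$. Lemma~\ref{lem:exp}.a) with $h=C(i+1)$ and the Borel--Cantelli lemma therefore give
\begin{equation}\label{ekv:count}
P(I\times A_i)\leq\xi\big(|I|\mu(A_i)+i+1\big)
\end{equation}
for all $i\geq q$ and $I\in\mcI_q$. In case (ii) we have $\sum_i2^{-i}\mu(A_i)<\infty$, and \eqref{ekv:M} follows by multiplying \eqref{ekv:count} by $K2^{-i}$ and summing over $i\geq q$.

In case (i), consider all tuples $(m,r,Y,Y',q,I,i)$ with $1\leq m\leq r$, $Y\in\mcC_r$, $Y'\in\mcC_{r-1}$, $I\in\mcI_q$ and $i\geq q$. For each tuple, let $f^\theta$ be the truncation to $[-1,1]$ of
\[
\ett_{I\times A_i}(s,z)\,\frac{\gamma(s,Y^\theta,z)-\gamma(s,Y'^{\,\theta},z)}{3K2^{-i}\eps_r}.
\]
When $r=m$ we omit $Y'$ and its term. If $p<\infty$, then by \eqref{ekv:Lp} and \eqref{ekv:shift} this family satisfies the hypothesis of Lemma~\ref{lem:max} with $D=C2^{2pr+\alpha i}$.

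There are at most $e^{C(h_r+i)}$ tuples with given $(r,i)$. We apply Lemma~\ref{lem:max} with $h$ equal to a large multiple of $h_r+i$, so that the failure probabilities are summable. Its conclusion then holds a.s.\ for all but finitely many tuples. For every tuple, \eqref{ekv:count} gives the bound $\xi(\lambda+i+1)$, which does not depend on $l$ or $\theta$. The exceptional tuples can thus be absorbed in $\xi$. With $u_r:=h_r+n$ we obtain, for all tuples, all $l$ and all $\theta\in\Theta_l$,
\begin{align*}
\|f^\theta*\tilde P\|&\leq\xi\min\big\{\sqrt{\lambda(u_r+i)}+u_r+i,\ \lambda+i+1\big\}\\
&\leq\xi\big(\min\{\sqrt{\lambda u_r},\lambda\}+(i+1)\sqrt\lambda\big).
\end{align*}

For $(Y,Y')=(Y_r,Y_{r-1})$ the truncation is inactive at the given $\omega$ and $\theta$, since $\|Y_r^\theta-Y_{r-1}^\theta\|\leq3\eps_r$. It is also inactive for $r=m$. On a single layer the integrals are pathwise, and $Y_r^\theta\to\hat X$ uniformly, so we may telescope in $r$. The layers $i\geq q$ therefore contribute at most
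\[
\xi2^{-q}\sum_{r\geq m}\eps_r\sum_{j\geq0}2^{-j}\Big(\min\{2^{\alpha j/2}\sqrt{u_r},\,2^{\alpha j}\}+(q+j+1)2^{\alpha j/2}\Big).
\]
Splitting the inner sum where $2^{\alpha j}$ passes $u_r$ bounds it by $C(q+1)u_r^\kappa$. Since $\alpha\kappa=\alpha-1<\nu$, we have $\sum_{r\geq m}\eps_ru_r^\kappa\leq C(n+h_m)^\kappa$. This proves \eqref{ekv:M}.

There are no $0$-jumps, so the case $q=0$ gives $\|M\|\leq\xi(n+h_m)^\kappa$.

\medskip\noindent\textbf{Step 2.} Almost surely, for all $r\geq1$, $e\in\mcE_r$, $\varsigma\in\mcN_r$ and $\varsigma'\in\mcN_{r-1}$,
\begin{equation}\label{ekv:B}
\|(e(\varsigma-\varsigma'))\cdot B\|\leq\xi\sqrt{h_r}\big(\|e(\varsigma-\varsigma')\|_2+4^{-r}\big).
\end{equation}
To see this, apply Lemma~\ref{lem:exp}.c) with $h$ a large multiple of $h_r$, and with $u$ running through the $O(r)$ powers of $2$ from $4^{-r}$ up to the first one above $2K\sqrt T$. Then use the Borel--Cantelli lemma. The same argument gives \eqref{ekv:B} with $\sigma(\cdot,\hat X)$ in place of $\varsigma$, with a random constant that depends on $\hat X$.

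Put $\varsigma_{m-1}:=0$ and $\varsigma_r:=\sigma(\cdot,Y_r^{\pi_{4r}\theta})\in\mcN_r$ for $r\geq m$. Assumption~\ref{ass}.ii) and \eqref{ekv:shift} give $\|\sigma(\cdot,\hat X)-\varsigma_r\|_2\leq C\eps_r$ for $r\geq m-1$. Since $\sqrt{h_r}\eps_r\to0$, the second version of \eqref{ekv:B} shows that $\varsigma_r\cdot B\to V$ uniformly. We use that version only for this convergence.

For $r\geq m$ we can therefore write
\[
R^r:=V-\varsigma_{r-1}\cdot B=\sum_{j\geq r}(\varsigma_j-\varsigma_{j-1})\cdot B.
\]
For $e\in\mcE_r$ the integral $e\cdot R^r$ is elementary, and \eqref{ekv:B} yields
\begin{equation}\label{ekv:R}
\|e\cdot R^r\|\leq\xi\sum_{j\geq r}\sqrt{h_j}\big((\eps_j\wedge\|e\|_2)+4^{-j}\big)\leq\xi_1\sqrt{h_r}\,\eps_r
\end{equation}
for a fixed a.s.\ finite $\xi_1$. In particular $\|R^r\|\leq\xi\sqrt{h_m}$, and this includes $R^m=V$.

If $e$ is the indicator of one interval of the grid $\Pi_{dr}$, then $\eps_j\wedge\|e\|_2\leq\eps_j^{1-\eta}2^{-\eta dr/2}\leq\eps_j^{1-\eta}4^{-r}$. The sum in \eqref{ekv:R} is then at most $C\sqrt{h_r}4^{-r}\leq C2^{-r}$. Thus $R^r$ oscillates by at most $\xi2^{-r}$ on each such interval.

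Let $\zeta_r:=\xi_1\sqrt{h_r}\eps_r2^{-\alpha r}$. Starting from $0$, repeatedly select the next point of $\Pi_{dr}\cap[0,T]$ at which $R^r$ differs by more than $\zeta_r$ from its value at the last selected point. Fewer than $\lceil2^{\alpha r}\rceil$ points are selected after $0$. Otherwise the signs of the first $\lceil2^{\alpha r}\rceil$ increments would define an $e\in\mcE_r$ that violates \eqref{ekv:R}. If $(s,t]$ contains no selected point, then
\begin{equation}\label{ekv:Rosc}
|R^r_t-R^r_s|\leq2\zeta_r+\xi2^{-r}\leq\xi\big(\sqrt r\,2^{-\alpha r/2}\eps_r+2^{-r}\big).
\end{equation}

\medskip\noindent\textbf{Step 3.} Put $\Delta:=n^\kappa+\sqrt{h_m}$. Since $\kappa<1/2$, we have $(n+h_m)^\kappa\leq\Delta$. By Steps 1 and 2 and \eqref{ekv:Psi}, the quantities $\|\Psi^\vecv(Z(\hat X))\|$, $|w_j|$ and $\|M+R^r\|$ are all at most $\xi\Delta$. If $\xi_*$ is large enough, \eqref{ekv:m} makes them at most $2^{\nu m}$, which is at most $2^r$ for $r\geq m$.

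Fix $r\geq m$ and write
\[
\Psi^\vecv(Z(\hat X))=x(0)+(M+R^r)+\varsigma_{r-1}\cdot B+\sum_jw_j\ett_{[\theta_j,\infty)}.
\]
Let $L$ consist of $\Pi_{\lceil\alpha r\rceil}\cap[0,T]$ and the points selected in Step 2. It has at most $C_12^{\alpha r}$ elements. Sample $M+R^r$ at the points of $L$ and at the $r$-jumps, and round the values to $G_r$. Since $r\geq m_0$, the resulting step function is the path of an element of $\mcS_r$.

Rounding the $w_j$ to $G_r$ as well, we obtain a $Y\in\mcC_r$. By \eqref{ekv:M} with $q=r$ and by \eqref{ekv:Rosc},
\[
\|\Psi^\vecv(Z(\hat X))-Y^\theta\|\leq\xi\big((r+1)2^{-r}\Delta+\sqrt r\,2^{-\alpha r/2}\eps_r\big)\leq\xi\Delta2^{-\nu m}\eps_r.
\]
In the last inequality we used $(r+1)2^{-r}\leq C2^{-\nu r}=C2^{-\nu m}\eps_r$ and $\sqrt r\,2^{-\alpha r/2}\leq C\sqrt{h_m}2^{-\alpha m}$. For $\xi_*$ large enough, \eqref{ekv:m} makes the right-hand side at most $\eps_r$. This proves regularity.
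\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\sqrt{h_m}=o(2^{\nu m})$. The least $m\geq m_0$ that satisfies \eqref{ekv:m} therefore has $2^{\nu m}\leq\xi n(l)^\kappa$. The constant path $x(0)$ is $(m,\theta)$-regular for every $\theta$. By Proposition~\ref{prop:inv} and induction, all later Picard iterates of all controls with times in $\Theta_l$ and impulses in $U_0$ are bounded by $2^{\nu m}$. So are their limits.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} solve Problem 1 for stable-like jumps. For general $\mu$, Theorems~\ref{thm:nolimit}.(ii) and~\ref{thm:upper}.(ii) give a dichotomy.

\begin{cor}
Let $(k,p)\neq(1,1)$. Then $\sup_lX^*_{k,l}<\infty$ a.s.\ for every equation satisfying $\mathbf A_p$ if and only if $\int|z|\mu(dz)<\infty$.
\end{cor}

\section{Application to impulse control}\label{sec:appl}
The abstract framework of \cite{P} allows the operator a general quasi-left continuous filtration $(\mcF_t)$, and Proposition 5.10 there applies it to SFDEs. Under partial information we have $\mcF_t\subset\mcG_t$. We show that this inclusion cannot be relaxed to $\mcF_t\subset\mcG_{t+\eps}$.

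For an anticipating control, \eqref{ekv:SFDE} is no longer an It\^o equation, so it has to be interpreted. We allow any rule that assigns to each control $u$ a real-valued measurable process $X^u$, provided that the rule is \emph{local}. By this we mean that, for every $t$ and every deterministic control $\vecv$, we have $X^u=X^\vecv$ on $[0,t]$, a.s.\ on the event that $u$ and $\vecv$ make the same interventions in $[0,t]$.

\begin{prop}
Suppose that $\int|z|\mu(dz)=\infty$, and let $\eps>0$. There are coefficients satisfying $\mathbf A_p$ for every $p>1$, a bounded running reward $\phi$ that is Lipschitz in the state, and a bounded continuous cost $\ell\geq1/2$, with the following property. Under every local interpretation of the dynamics, \eqref{ekv:J} has no maximizer among the controls adapted to $\mcF_t:=\mcG_{t+\eps}$.
\end{prop}
\begin{proof}
Take the example of Section~\ref{sec:lower} with $k=1$, and measure time in units of $\eps/3$. This only multiplies the L\'evy measure by a constant. Set
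\[
\phi(t,x):=e^t\ett_{[\eps,\eps+1]}(t)\tanh x,\qquad\ell(t,x,b):=\tfrac12e^{t\wedge(\eps+1)}.
\]
On the event that $u$ does not intervene in $[0,\eps+1]$, the state stays at $0$ on that interval, because $g(\cdot,0)=0$. The realized reward is then at most $0$. On the complementary event it is at most $\int_\eps^{\eps+1}\tanh(X^u_t)dt-1/2$, which is strictly less than $1/2$. Hence $J(u)<1/2$ for every $u$.

Let $R>0$, and let $\tau$ be the first dyadic multiple $t\in[0,\eps/3)$ of $\eps/3$, in a fixed enumeration, for which $X^t_\eps>R$. It exists a.s.\ by Theorem~\ref{thm:nolimit}.(ii). It is $\mcF_0$-measurable, and hence a stopping time. By locality, a single intervention at $\tau$ keeps the state above $R$ on $[\eps,\eps+1]$ and earns at least $\tanh R-1/2$. The supremum of $J$ is therefore $1/2$, and it is not attained.
\end{proof}

The nearly optimal controls in this proof intervene well before the noise starts to act. The conclusion therefore does not depend on how an intervention and a simultaneous jump are ordered.

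Our final example shows that the irregularity of the flow also affects simulation, even when the operator has no information at all.

\begin{example}
Let $\mu=\delta_1$, so that the noise is a standard Poisson process. Take the equation of Section~\ref{sec:lower} with $k=1$, and consider maximizing $\E[X^t_3]$ over dyadic $t\in[0,1)$. By \eqref{ekv:explicit}, every $t$ gives the value $1$.

Now replace the expectation by an average over independent copies $P^1,\ldots,P^n$ of the noise, with solutions $X^{t,1},\ldots,X^{t,n}$. By Lemma~\ref{lem:catch}, one choice of $t$ catches all jumps in $W$ of all $n$ copies. Since $\int_Wf^tds\leq1/2$,
\[
\sup_t\frac1n\sum_{i=1}^nX^{t,i}_3\geq\frac12+\frac1n\sum_{i=1}^nP^i(W\times\{1\})\longrightarrow\frac32\qquad\text{a.s.}
\]
Sample average approximation of the value is thus inconsistent, although the problem has a single scalar decision variable and \eqref{ekv:Lp} holds for every $p>1$.
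\end{example}

\end{document}
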